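# Extreme Routes and Composite Variables Can Be Exponentially Stronger than Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

Armacost, Barnhart, and Ware (2002) reformulate express shipment network design in two steps, from package flows to extreme routes and then to composite variables. We ask whether cutting and branching could achieve the same bounds without reformulation. In the worst case they cannot do so efficiently, at either step. We give two single-hub networks with $N$ gateways on which a polynomial-size composite formulation has no integrality gap. On the first, branch-and-cut on the flow formulation needs $2^{N^{\Omega(1)}}$ nodes and cuts to close any fixed fraction of its gap. On the second, branch-and-cut on the extreme route formulation needs as many to prove any fixed fraction above $10/11$ of the optimum. These bounds use capacities and demands of $O(N)$ bits. They allow split cuts of any rank, arbitrary two-way branching, and all valid inequalities for small sets of gateways.

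---

Armacost, Barnhart, and Ware (2002), hereafter ABW, report that polyhedral methods did not reliably solve the overnight air network design problem of UPS. They replaced the flow model *ESSND-R* by an extreme route model *ER*, and then by a composite variable formulation *CVF*. They proved that neither step weakens the linear programming (LP) bound.

That comparison is made before any cuts are added. The mechanics of the two steps, which are adding columns and reducing coefficients, resemble familiar rounding arguments. One might therefore expect a good enough cut generator to recover the composite bound. We show that it cannot always do so, even if every cut and branch is chosen perfectly.

The main example is very simple. There is one fleet type, each gateway has slightly more than half a planeload, and a plane may stop at two gateways. Two planes can serve three gateways, so $2N/3$ planes suffice. The composite LP proves that this many are necessary, whereas the flow LP proves only about $N/2$.

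Our contributions are the following.

- We **separate extreme routes from flows.** On this network, $N$ split cuts close the gap of *ER*. For *ESSND-R* with $O(N)$-bit data, proving a bound of $(1/2+\varepsilon)N$ takes size $2^{\Omega(N^\gamma)}$ for every fixed $\varepsilon>0$ and $\gamma<1/3$, when branching is on combinations of aircraft counts. The bound is $2^{\Omega(N^{\gamma/2})}$ if branching may also involve package flows.
- We **separate composite variables from extreme routes.** On a network with identical gateways and two fleet types, the composite LP attains the optimum $5.5N$. The same size bounds apply to proving $(5+\varepsilon)N$ from *ER*.
- We give a **method for handling flow variables** in such lower bounds. A few planes with randomly chosen loads make almost all other flows irrelevant to any given inequality.

Section 1 defines the models and reviews earlier work. Section 2 presents the two networks. Section 3 develops the lower bound, which is stated in full as Proposition 9.

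## 1. Background

### 1.1. The Three Formulations

We consider the pickup side of a network with one hub and a set $G$ of $N$ gateways. Gateway $g$ has demand $b_g$, and fleet type $f$ has capacity $u_f$. A route visits one or two gateways on its way to the hub, and every fleet type may fly every route. There are no ramp transfers. As in the two-node example of ABW, we omit the balance, landing, and plane count constraints. We return to balance in §3.5.

In *ESSND-R*, the integer $y_r^f$ counts the planes of type $f$ on route $r$, and $x_r^g$ is the volume that $r$ collects at $g$:

$$\sum_{g\in r}x_r^g\le\sum_f u_fy_r^f\quad\text{for all }r,\qquad \sum_{r\ni g}x_r^g=b_g\quad\text{for all }g,\qquad x,y\ge0.$$

*ER* allocates capacity instead. An *extreme route* $e$ of a plane of type $f$ gives $\hat u_i^e=\min\{b_i,u_f\}$ to one of its gateways $i$. It gives $\hat u_j^e=\min\{b_j,u_f-\hat u_i^e\}$ to the other gateway $j$, if there is one. The constraints are

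$$\sum_e\hat u_g^ew_e\ge b_g\quad\text{for all }g,\qquad w\ge0.$$

The aircraft count $y_r^f$ is the total weight of the extreme routes of $(f,r)$, and it must be an integer.

A *composite* is an integral collection of aircraft routes that can carry the entire demand of some set of gateways, which it is said to cover. *CVF* chooses composites so that each gateway is covered at least once. All three models minimize the cost of the planes flown.

### 1.2. Branch-and-Cut Proofs

Fix *ESSND-R* or *ER*, and write $z$ for its vector of variables. Let $\Lambda$ be the set of nonnegative vectors whose aircraft counts and package counts are integers. The package counts are the $x_r^g$ in *ESSND-R* and the $\hat u_g^ew_e$ in *ER*. A *feasible plan* is a point of $\Lambda$ that satisfies the constraints. Treating packages as indivisible only permits more cuts and branches, so our lower bounds also hold for continuous flows.

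**Definition 1.** An inequality is *$s$-local* if every feasible plan satisfies it and there is a set of at most $s$ gateways such that all of its variables belong to routes visiting that set.

The constraints of both formulations are 1-local.

**Definition 2.** An *$(s,q)$-proof of the bound $\theta$* is a binary tree of linear programs, built as follows.

1. The root has the constraint $\mathrm{cost}(z)\le\theta$ and any finite set of $s$-local inequalities.
2. At any node we may repeatedly add a *cut*. To do so, we choose $q$ inequalities valid for the current LP and add any inequality that holds at all points of $\Lambda$ satisfying those $q$.
3. A node may *branch* on any two inequalities such that each point of $\Lambda$ satisfies at least one. Each child inherits the LP of its parent and one of the two.
4. The LP of every leaf is infeasible.

The *size* is the number of nodes plus the number of cuts. Local inequalities are free, and coefficients are unrestricted.

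Every split cut is a cut with $q=2$. Indeed, for each side of the split, Farkas' lemma supplies one inequality valid for the LP that, together with that side, implies the cut. The definition therefore includes Chvátal–Gomory, Gomory mixed-integer, mixed-integer rounding, and lift-and-project cuts of any rank. These may involve flows and may be valid only at one node.

### 1.3. Literature Review

Kim et al. (1999) apply cutting planes to express shipment design, and ABW introduce the reformulations studied here. Chen, Günlük, and Lodi (2023) show that a Dantzig–Wolfe bound can be recovered in the original variables with one cut per block, taken from the solved reformulation. Our question is whether the bound can be *derived* without the reformulation. Bodur, Dash, and Günlük (2017) and Dash, Günlük, and Hildebrand (2018) show that extended formulations can strengthen split cuts.

Dey and Shah (2022) prove that general branching needs exponential size on lot-sizing instances, but their bound does not allow cuts. Pudlák (1997) and Dash (2010) prove exponential bounds for Chvátal–Gomory and split cut proofs, and Sheshadri (2026) treats Lovász–Schrijver proofs. The closest result is that of Gläser and Pfetsch (2024), who obtain bounds of the form $2^{n^{\Omega(1)}}$ for general branch-and-bound, and hence for branch-and-cut with split cuts. Their instances are pure 0–1 systems, namely clique–coloring systems and random formulas. Clique–coloring has short proofs once products of variables are allowed (Grigoriev, Hirsch, and Pasechnik 2002), so it is known that additional variables can help exponentially.

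The interpolation arguments for cutting planes and branching write each inequality as a sum of two terms that depend on two independent choices. Package flows break this structure, because in our networks the flow on a route depends on the *product* of the two choices. Proposition 5 removes this obstacle. It is a random restriction argument in the spirit of Beame and Pitassi (1996).

The other tools are adapted from earlier work. Proposition 4 uses the labeling argument by which Cavalar et al. (2025) bound the monotone complexity of matching. Proposition 6 is a version of the approximation method of Razborov (1985) in the real-valued form of Pudlák (1997), expressed with the triangles of Garg et al. (2020). In Proposition 8, the binary search on the smaller subtree comes from Gläser and Pfetsch.

## 2. Two Single-Hub Networks

Throughout, $N$ is a multiple of 6 and $M\ge3N$ is an integer.

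Given a composite, join two of its covered gateways if one of its planes visits both. Call the connected components *clusters*. No plane visits two clusters, and a cluster of $k$ gateways has at least $k-1$ double-leg planes.

### 2.1. One Fleet Type

**Example 1 (Network I).** Every plane has capacity $2M$ and cost 1. The demands are $b_g=M+\delta_g$, where the $\delta_g$ are any integers between 1 and $N$. In particular, the demands may be all equal or all distinct.

The LP value of *ESSND-R* is $\sum_gb_g/(2M)$, which exceeds $N/2$.

**Proposition 1.** *On Network I, the optimum and the LP value of CVF both equal $2N/3$. Composites covering one or three gateways suffice. The LP value of ER reaches $2N/3$ after $N$ split cuts.*

*Proof.* A cluster of one gateway needs a plane. A cluster of two needs two planes, since its demand exceeds $2M$. A cluster of $k\ge3$ needs at least $k-1\ge2k/3$ planes. Thus a composite covering $k$ gateways costs at least $\lceil2k/3\rceil$, and a price of $2/3$ per gateway is dual feasible for *CVF*.

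Two planes can collect all of $b_i$ and all of $b_j$, respectively, and both stop at $g$. Their spare capacity is $2M-\delta_i-\delta_j\ge b_g$. Such triples, with at most two direct flights, cover any $k$ gateways at cost $\lceil2k/3\rceil$. This proves the claims about the optimum and *CVF*.

In *ER*, let $D_g$ be the number of planes visiting $g$. Let $F_g$ be the total weight of the extreme routes with $\hat u_g^e=b_g$. If $D_g\le1$, the demand constraint forces $F_g=D_g=1$. Hence

$$F_g+D_g\ge2$$

is a split cut for the disjunction $D_g\le1$ or $D_g\ge2$. Each extreme route contributes to one $F_g$ and at most two $D_g$. Summing the cuts gives $3\sum_ew_e\ge2N$. ∎

Each double-leg plane in these composites carries one whole demand, as ABW's Flow Assumption 1 requires.

### 2.2. Two Fleet Types

**Example 2 (Network II).** Every gateway has demand $3M+1$. A small plane has capacity $2M$ and cost 3. A large plane has capacity $2M+2$ and cost 4. A second leg adds 1 to the cost of either.

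Here we use ABW's general definition of a composite, without Flow Assumption 1.

**Proposition 2.** *On Network II, the optimum and the LP value of CVF both equal $11N/2$. Composites covering one or two gateways suffice.*

*Proof.* Suppose a cluster of $k$ gateways uses $a$ planes. Then

$$a\ge \frac{k(3M+1)}{2M+2}=\frac{3k}2-\frac{k}{M+1}>\frac{3k-1}2,$$

so $a\ge3k/2$. If $a=3k/2$, some plane must be large, and the cost is at least $9k/2+1+(k-1)=11k/2$. Otherwise the cost is at least $3(3k+1)/2+(k-1)>11k/2$. Thus a composite covering $k$ gateways costs at least $\lceil11k/2\rceil$, and the price $11/2$ is dual feasible.

Two gateways can be covered at cost 11 by one small direct plane, one large direct plane, and one shared small plane. One gateway can be covered at cost 6. These composites attain $\lceil11k/2\rceil$ for every $k$. ∎

### 2.3. Plans That Almost Work

In both networks, a pair of gateways has a cheap plan that falls just short of the demand. An upgrade at either gateway repairs it. The pair also has an expensive plan in which the load of the shared plane can vary widely. The lower bound uses only these features.

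From now on, the *model* is either *ESSND-R* on Network I, with $C_0=1$, or *ER* on Network II, with $C_0=10$. We write $[\cdot]$ for an indicator.

**Proposition 3.** *For distinct gateways $i,j$ there are vectors $a_{ij},a'_{ij},d_{ij}$, supported on routes that visit no other gateway, and an integer $\sigma_{ij}$ with $|\sigma_{ij}|\le2N$. For each gateway $g$ there is a vector $c_g$ supported on its direct route. They have the following properties.*

*(a) The costs of $a_{ij}$, $a'_{ij}$, and $c_g$ are $C_0$, at most 16, and 1, respectively. The vector $d_{ij}$ changes no aircraft count.*

*(b) For $\xi\in\{0,\dots,M-1\}$, the vector $a'_{ij}+\xi d_{ij}$ lies in $\Lambda$ and feasibly serves $i$ and $j$.*

*(c) For every $W\subseteq G$, the vector*

$$z_{ij}(W)=a_{ij}+[i\in W]\,(c_i+\sigma_{ij}d_{ij})+[j\in W]\,c_j$$

*lies in $\Lambda$. It feasibly serves $i$ and $j$ if $i\in W$ or $j\in W$.*

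*Proof.* The *shared route* runs from $i$ through $j$ to the hub.

*Network I.* Let $c_g$ be one direct plane at $g$. Let $d_{ij}$ move one package of $i$ from its direct route to the shared route, and one package of $j$ in the opposite direction. In $a_{ij}$, one plane flies the shared route with $b_i$ packages of $i$ and $2M-b_i$ packages of $j$. The remaining $\delta_i+\delta_j$ packages of $j$ are assigned to its direct route, which has no plane. Put $\sigma_{ij}=-(\delta_i+\delta_j)$.

If $i\in W$, the shared plane carries all of $b_j$, and the excess travels on the direct plane at $i$. If only $j\in W$, the excess travels on the direct plane at $j$. All entries are nonnegative integers in every case.

In $a'_{ij}$, the shared route and both direct routes have one plane each. The shared plane carries $M$ packages of $j$, and everything else flies direct. Adding $\xi d_{ij}$ changes its loads to $\xi$ and $M-\xi$, which is feasible.

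*Network II.* A small shared plane has the extreme allocations $(2M,0)$ and $(0,2M)$, so *ER* can divide its capacity arbitrarily. Let $d_{ij}$ shift one unit of that capacity from $j$ to $i$. Let $c_g$ replace a small direct plane at $g$ by a large one. In $a_{ij}$, each gateway has one small direct plane, and a small shared plane allocates $(M+1,M-1)$ to $(i,j)$. Put $\sigma_{ij}=-2$.

The allocation $M+1$ completes a demand together with a small direct plane, and $M-1$ does so together with a large one. The gateway receiving $M-1$ is $i$ if $i\in W$, and $j$ otherwise. This gives (c).

In $a'_{ij}$, each gateway has two small direct planes, which already meet its demand, and a small shared plane allocates $(0,2M)$. Its cost is 16, and (b) follows. ∎

## 3. The Size of Branch-and-Cut Proofs

We combine the vectors $z_{ij}(W)$ along a random matching of the gateways, taking $W$ so small that most pairs remain unrepaired. The resulting plans are cheap, so a proof must exclude all of them. We show that a short proof can be traced, for each surviving matching, to a few of its pairs. A small set $W$ can repair those few pairs, which gives a contradiction.

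Fix $\varepsilon\in(0,1)$, an integer $q\ge2$, and $\gamma\in(0,1/3)$. All implicit constants depend only on these three numbers, and $N$ is sufficiently large in terms of them. Logarithms are to base 2. Let $s$ be an integer with $1\le s\le N^\gamma$, and put

$$\bar s=(q+1)s,\qquad \zeta=N^{-4\bar s},\qquad p=\varepsilon/4,\qquad h=\lfloor\varepsilon N/32\rfloor,\qquad n=N/2-h.$$

Assume that $M\ge N^{13\bar s}$. Consider an $(s,q)$-proof of the bound $\theta=(C_0/2+\varepsilon)N$, and let $S$ be its size. Until Proposition 9 we assume that $SN\le2^s$.

We first break the proof into short steps. Write inequalities as $\ell(z)\ge0$ with $\ell$ affine. If such an inequality is valid for an LP, then some nonnegative combination of the constraint functions is either at most $\ell$ everywhere or identically $-1$. By Carathéodory's theorem, the combination needs only $O(N^2)$ terms. Insert its partial sums into the proof, and discard all unused root inequalities.

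Each node now carries a sequence of *lines*. A line is the cost constraint, an $s$-local inequality, a branching inequality, or a *derived line*. Each derived line has at most $q$ premises, which occur earlier at its node or at an ancestor. Any point of $\Lambda$ that violates the line violates a premise. Every leaf ends with the line $-1\ge0$. The number $L$ of lines satisfies

$$L\le SN^3\le N^{\bar s}.\tag{1}$$

### 3.1. Random Upgrades

Divide $G$ into two halves $G_1$ and $G_2$. All matchings below consist of edges $ij$ with $i\in G_1$ and $j\in G_2$. A set $W$ *repairs* a matching if it contains an endpoint of every edge. A *random set* contains each gateway independently with probability $p$.

We use the robust sunflower lemma (Alweiss et al. 2021; Rao 2020; Bell, Chueluecha, and Warnke 2021) in the following form.

> There is a constant $C_p$ such that, for $k\ge2$ and $0<\zeta<1/2$, every family of at least $(C_p\log(k/\zeta))^k$ sets of size $k$ has a subfamily $\mathcal A$ and a set $K_0$, properly contained in every member of $\mathcal A$, with the following property. With probability at least $1-\zeta$, a random set contains $A\setminus K_0$ for some $A\in\mathcal A$.

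**Definition 3.** A nonempty family $\mathcal M$ of matchings of equal size is a *sunflower* with *kernel* $K$ if $K$ is a proper submatching of every member and

$$\Pr[\text{a random set repairs }K\text{ but no member of }\mathcal M]\le\zeta.$$

**Proposition 4.** *Let $\rho=3\bar s\,(C_p\log(2\bar s/\zeta))^2$, so that $\rho=O(s^3\log^2N)$. For $1\le k\le\bar s$, every family of at least $\rho^k$ matchings of size $k$ contains a sunflower.*

*Proof.* Label the gateways independently and uniformly from $\{1,\dots,k\}$. Call a matching *consistent* if the two ends of each edge have the same label and different edges have different labels. This has probability $k!/k^{2k}\ge(3k)^{-k}$. Some labeling therefore makes at least $(C_p\log(2k/\zeta))^{2k}$ members consistent.

A consistent matching is determined by its vertex set. Apply the robust sunflower lemma to these vertex sets, and let $K$ consist of the equally labeled pairs within $K_0$. Then $K$ is a proper submatching of each selected matching $m$, and every edge of $m\setminus K$ has an endpoint outside $K_0$. Hence a set that repairs $K$ and contains all vertices of $m$ outside $K_0$ repairs $m$. ∎

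Next we replace the random set by a short list. There are at most $N^{2\bar s}$ matchings with at most $\bar s$ edges. For all such matchings $K$ and all families $\mathcal M$ of them, consider the events

- $W$ repairs $K$ but no member of $\mathcal M$;
- $W$ repairs $K$ and $|W|\le2pN$.

There are at most $2N^{2\bar s}2^{N^{2\bar s}}$ events. Draw $N^{11\bar s}$ independent random sets. By Hoeffding's inequality, the frequency of a given event differs from its probability by more than $\zeta$ with probability at most $2\exp(-2N^{3\bar s})$. We can therefore fix a list $\mathcal W$ in which all these frequencies are accurate to within $\zeta$.

The *weight* of a collection of entries is its fraction of $\mathcal W$. Let $Y$ consist of the entries with $|W|\le2pN$.

Let $m$ be a matching with at most $s$ edges. A random set contains a chosen endpoint of each edge with probability at least $p^s$. Conditioned on this, its expected size is at most $pN+s\le4pN/3$. Markov's inequality then shows that

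$$\text{the entries of }Y\text{ that repair }m\text{ have weight at least }p^s/3-\zeta>N^{-s}.\tag{2}$$

### 3.2. Hiding the Flows

Choose a matching $\nu$ of $h$ *decoy* pairs, and a load $\xi_{ij}\in\{0,\dots,M-1\}$ for each of them. For a perfect matching $\mu$ of the remaining $n+n$ gateways, define

$$z(\mu,W)=\sum_{ij\in\nu}(a'_{ij}+\xi_{ij}d_{ij})+\sum_{ij\in\mu}z_{ij}(W).\tag{3}$$

By Proposition 3, this point lies in $\Lambda$, and it is feasible whenever $W$ repairs $\mu$. For $W\in Y$, its cost is at most

$$C_0N/2+16h+2pN\le\theta.\tag{4}$$

For a line $\ell$, let $\lambda_{ij}=\ell(d_{ij})-\ell(0)$. Every perfect matching $\mu$ covers the same gateways. Hence, for fixed $\nu$ and $\xi$,

$$\ell(z(\mu,W))=f(\mu)+g(W)+\sum_{ij\in\mu}[i\in W]\,\sigma_{ij}\lambda_{ij}\tag{5}$$

for some functions $f$ and $g$. The last sum is the part that depends on both choices.

Order all possible edges by decreasing $|\lambda_{ij}|$, breaking ties in a fixed way. Let $t$ be the least integer with $L(1-2h/N)^t\le1/4$. Then $t=O(\log(SN))$, and in particular $t\le n$. Let $\tilde\ell(\mu,W)$ be the right-hand side of (5) with the sum restricted to the first $t$ edges of $\mu$.

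**Proposition 5.** *There is a choice of $\nu$ and $\xi$ for which at least half of the matchings $\mu$ satisfy*

$$\ell(z(\mu,W))<0\iff\tilde\ell(\mu,W)<0\qquad\text{for all lines }\ell\text{ and all }W\in Y.$$

*Proof.* Choose a uniform perfect matching of $G_1$ to $G_2$. Let $\nu$ be a uniform set of $h$ of its edges, and let $\mu$ be the rest. Choose the loads independently and uniformly.

Fix a line. The probability that none of the first $t$ edges of $\mu\cup\nu$ is a decoy is at most $(1-2h/N)^t$. Suppose that one is. Let $\lambda$ be the coefficient $\lambda_{ij}$ of the first decoy. Every edge omitted from $\tilde\ell$ comes after that decoy, so

$$|\ell(z(\mu,W))-\tilde\ell(\mu,W)|\le n\cdot2N|\lambda|\le N^2|\lambda|.$$

If $\lambda=0$, the two values are equal. Otherwise the equivalence can fail only when $|\ell(z(\mu,W))|\le N^2|\lambda|$. With everything else fixed, $\ell(z(\mu,W))$ is an affine function of that decoy's load, with slope $\lambda$. Thus at most $2N^2+1$ of the $M$ loads cause a failure for a given $W$.

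By (1), the probability of any failure is at most

$$L(1-2h/N)^t+L\,N^{11\bar s}\,\frac{2N^2+1}{M}\le\frac12.$$

Given $\nu$ and $\xi$, the matching $\mu$ is uniform. Averaging completes the proof. ∎

Fix this $\nu$ and $\xi$, and let $X$ be the set of matchings that satisfy the equivalence. Each matching has weight $1/n!$, so $X$ has weight at least $1/2$. The *violation set* of a line is

$$V(\ell)=\{(\mu,W)\in X\times Y:\ \ell(z(\mu,W))<0\}.$$

**Definition 4.** A *triangle* is a set $\{(\mu,W)\in X\times Y:\alpha(\mu)<\beta(W)\}$, where $\alpha$ and $\beta$ take values in a common totally ordered set.

The intersection of a triangle with a product set is again a triangle: give the excluded matchings the value $+\infty$ and the excluded entries the value $-\infty$.

Let $U_\ell(\mu)\subseteq G_1$ be the set of $G_1$-endpoints of the first $t$ edges of $\mu$ in the order for $\ell$. Partition $V(\ell)$ according to the values of $U_\ell(\mu)$ and $W\cap U_\ell(\mu)$, and call the parts the *pieces* of $\ell$. There are at most $(2n)^t\le N^t$ pieces. Once these two values are fixed, $\tilde\ell$ is a function of $\mu$ plus a function of $W$. By Proposition 5, **every piece is a triangle.**

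### 3.3. Short Explanations

**Definition 5.** A set $V\subseteq X\times Y$ is *$k$-explained* if each $\mu\in X$ has a submatching $m$ of at most $k$ edges such that $(\mu,W)\notin V$ for every $W\in Y$ that repairs $m$.

We will repeatedly delete elements from $X$ and $Y$, and all sets are understood to be restricted to what remains. Being $k$-explained is preserved by deletions and by taking subsets. The union of a $k$-explained set and a $k'$-explained set is $(k+k')$-explained.

The next result keeps explanations from growing. Put $\kappa=(1-3\gamma)/2$.

**Proposition 6.** *An $\bar s$-explained triangle can be made $s$-explained by deleting weight at most $N^{-\kappa s}$ from $X$ and weight at most $N^{-\bar s}$ from $Y$.*

*Proof.* Let the triangle be $\{\alpha<\beta\}$. For each matching $m$ with at most $\bar s$ edges, define its *level* as the largest $\beta(W)$ among the $W\in Y$ that repair $m$. The level is $-\infty$ if there is no such $W$. Levels are computed once, before the deletions below.

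Process these matchings in order of increasing level, while building a family $\mathcal F$ that is initially empty. To process $m$, set $F=m$. While $\mathcal F\cup\{F\}$ contains a sunflower that has $F$ as a member, do the following:

1. Delete from $Y$ all entries that repair its kernel but none of its members.
2. Replace $F$ by the kernel.

The loop ends within $\bar s$ steps because $F$ shrinks. Add the final matching, denoted $F(m)$, to $\mathcal F$. By construction, $F(m)\subseteq m$ and $\mathcal F$ never contains a sunflower.

While $m$ is being processed, every surviving $W$ that repairs $F$ or a member of $\mathcal F$ has $\beta(W)$ at most the level of $m$. This holds at the start of the loop by induction and the processing order. It is preserved because a survivor that repairs the kernel also repairs a member of the sunflower.

Finally, delete from $X$ every matching that contains a member of $\mathcal F$ with more than $s$ edges.

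Let $\mu$ survive. By hypothesis, it has a submatching $m$ of at most $\bar s$ edges whose level is at most $\alpha(\mu)$. Then $F(m)$ has at most $s$ edges, and every surviving $W$ that repairs it has $\beta(W)\le\alpha(\mu)$. The triangle is therefore $s$-explained.

Each sunflower step deletes weight at most $2\zeta$ from $Y$. The total is at most $2\zeta\bar sN^{2\bar s}\le N^{-\bar s}$. By Proposition 4, $\mathcal F$ has fewer than $\rho^k$ members of size $k\ge1$. A uniform perfect matching contains a given one with probability at most $(n-k)!/n!\le(2/n)^k$. Since $2\rho/n\le N^{-\kappa}$, the weight deleted from $X$ is at most $\sum_{k>s}N^{-\kappa k}\le N^{-\kappa s}$. ∎

We call one application of Proposition 6 a *compression*.

### 3.4. Cuts and Branches

Below a branch we must work within a subset of $X\times Y$. We choose these subsets so that compression remains available.

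**Definition 6.** A *context* is a set $E=\{\alpha(\mu)=\beta(W)\}$ for which the triangle $B=\{\alpha(\mu)<\beta(W)\}$ is $s$-explained. A line is *settled on $E$* if the intersection of $E$ with each of its pieces is $s$-explained.

If $T=\{\alpha'<\beta'\}$ is a triangle, then so is $B\cup(E\cap T)$: compare $(\alpha,\alpha')$ with $(\beta,\beta')$ lexicographically. Since $\bar s=s+qs$, we obtain the following rule.

$$\text{If }E\cap T\text{ is }qs\text{-explained, one compression makes it }s\text{-explained.}\tag{6}$$

The root lines are settled on every context. The cost constraint has an empty violation set by (4).

For a local inequality, let $m$ consist of the edges of $\mu$ that meet its set of at most $s$ gateways. Suppose that $W$ repairs $m$, and form $W'$ by adding the endpoints of all other edges of $\mu$. Then $z(\mu,W')$ is feasible, and it agrees with $z(\mu,W)$ on every variable of the inequality. Hence $z(\mu,W)$ satisfies the inequality, and the violation set is $s$-explained.

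**Proposition 7.** *Let $E$ be a context and $T$ a triangle. Suppose that $E\cap T$ is contained in the union of the violation sets of at most $q$ lines settled on $E$. Then at most $2N^{qt}$ compressions make $E\cap T$ $s$-explained. Consequently, a derived line whose premises are settled on $E$ can be settled with at most $Q=2N^{(q+1)t}$ compressions.*

*Proof.* Partition $X$ into at most $n^{qt}$ classes according to the sets $U_\ell(\mu)$ of the given lines. Fix a class, and let $J$ be the union of its sets $U_\ell(\mu)$, so that $|J|\le qt$.

Form the binary tree that decides, one element at a time, which members of $J$ belong to $W$. Each tree node specifies a product set, and thus a subtriangle of $T$. At a leaf, the intersection of this subtriangle with $E$ lies in at most $q$ pieces of settled lines. It is therefore $qs$-explained, and (6) applies. Working upward, the intersection at each internal node is a union of two $s$-explained sets, so (6) applies again.

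This takes fewer than $2^{qt+1}$ compressions per class. Different classes involve different matchings $\mu$, so their union is $s$-explained without further work. The total is at most $2(2n)^{qt}\le2N^{qt}$. For the last claim, apply the result to each piece of the derived line. ∎

Let $R=N^{t+2}$. If every branching inequality involves only aircraft counts, let $R=N^2$ instead.

**Proposition 8.** *The whole set $X\times Y$ can be made $s$-explained with at most*

$$S\,R^{\log S}\big((L+1)Q+R\big)\tag{7}$$

*compressions.*

*Proof.* We describe a recursive procedure. Its input is a node $v$ and a context $E$, with maps $\alpha,\beta$ and triangle $B$. The lines of the proper ancestors of $v$, and the branching line of $v$, must be settled on $E$. The procedure makes $E$ $s$-explained. We start at the root with constant maps, so that $B$ is empty and $E=X\times Y$.

First settle the remaining lines of $v$ in order, using Proposition 7. If $v$ is a leaf, its last line is violated everywhere. One more application of Proposition 7, with $T=X\times Y$, finishes the call.

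Otherwise, let $v'$ be a child with at most half of the leaves below $v$, and let $v''$ be the other child. Write $\ell'$ and $\ell''$ for their branching lines. We will settle $\ell''$ on $E$ by making calls to $v'$. One call to $v''$ with context $E$ then finishes the job.

Let $T=\{\alpha'<\beta'\}$ be a piece of $\ell''$. Replace the values of $\alpha'$ and $\beta'$ by their ranks among all values that either map takes. Since $|X|+|Y|\le n!+N^{11\bar s}$, the ranks can be written as binary strings of a common length $D\le N^2$. Let $T_k$ be the triangle obtained by comparing only the first $k$ bits. Then

$$\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_D=T.$$

Suppose that $E\cap T_{k-1}$ is $s$-explained. Compare the tuples

$$(\alpha,\ \alpha'_1,\dots,\alpha'_{k-1},\ \alpha'_k+1)\qquad\text{and}\qquad(\beta,\ \beta'_1,\dots,\beta'_{k-1},\ \beta'_k)$$

lexicographically, where subscripts denote bits. Because $\alpha'_k+1<\beta'_k$ is impossible, the first tuple is smaller exactly on $B\cup(E\cap T_{k-1})$. This set is $s$-explained: for $k=1$ it is $B$, and for $k>1$ it is the triangle compressed by (6) in the previous step. The two tuples are equal exactly on

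$$E_k=E\cap(T_k\setminus T_{k-1}).$$

Thus $E_k$ is a context.

Every line settled on $E$ is settled on $E_k$. Moreover, $\ell''$ is violated throughout $E_k$. All the points (3) lie in $\Lambda$, so $\ell'$ holds throughout $E_k$ and is settled there. A call to $v'$ therefore makes $E_k$ $s$-explained. Now $E\cap T_k$ is $2s$-explained, and we apply (6) to it. Doing this for $k=1,\dots,D$ and for every piece settles $\ell''$ on $E$.

If $\ell''$ involves only aircraft counts, all of its coefficients $\lambda_{ij}$ vanish. By (5), $V(\ell'')$ is then a single triangle, and we process it without dividing it into pieces.

In either case, a call makes at most $R$ calls to the smaller child and one to the other child. Apart from these, it uses at most $(L+1)Q+R$ compressions. A path from the root enters a smaller child at most $\log S$ times, so each node is called at most $R^{\log S}$ times. This gives (7). ∎

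### 3.5. Bounds and Strength

The main result now follows by counting the deletions.

**Proposition 9.** *Fix $\varepsilon\in(0,1)$, an integer $q\ge2$, and $\gamma\in(0,1/3)$. There is a constant $c>0$ such that the following holds for every sufficiently large multiple $N$ of 6, every integer $s$ with $1\le s\le N^\gamma$, and every integer $M\ge N^{13(q+1)s}$. Consider an $(s,q)$-proof of either*

- *the bound $(1/2+\varepsilon)N$ for ESSND-R on Network I, or*
- *the bound $(5+\varepsilon)N$ for ER on Network II.*

*Its size is at least $2^{\sqrt{cs}}/N$. If its branching inequalities involve only aircraft counts, its size is at least $2^{cs}/N$.*

*Proof.* If $SN>2^s$, both claims hold for any $c\le1$. Otherwise the preceding results apply.

Suppose that (7) is at most $N^{\kappa s}/4$. By Proposition 6, all compressions together delete weight at most $1/4$ from $X$, and weight at most $N^{\kappa s-\bar s}\le N^{-s}$ from $Y$. Some matching $\mu$ therefore survives. Since $X\times Y$ is $s$-explained, $\mu$ has a submatching of at most $s$ edges that no surviving $W$ repairs. This contradicts (2).

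Hence (7) exceeds $N^{\kappa s}/4$. By (1) and $t=O(\log(SN))$, the logarithm of (7) is $O(\log^2(SN)\log N)$. When $R=N^2$, it is $O(\log(SN)\log N)$. Thus $\log^2(SN)=\Omega(s)$ in general, and $\log(SN)=\Omega(s)$ when branching involves only aircraft counts. ∎

Taking $M=2^N$ and $s=\lfloor N^\gamma\rfloor$ gives the bounds announced in the introduction. Much smaller numbers already rule out polynomial size. With $s=\lceil\log^2N\rceil$, data of $O(\log^3N)$ bits force size $N^{\Omega(\log N)}$ when branching is on aircraft counts.

Aircraft balance does not remove the separations. Add a delivery side with the same demands, reversed routes, and equal costs, and impose balance. Every plan combined with its mirror image is balanced, so the optima and LP bounds in Propositions 1 and 2 double. Combining each vector of Proposition 3 with its mirror image gives Proposition 9 with both target bounds doubled.

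## 4. Conclusions

Each of ABW's two reformulation steps can save an exponential amount of branch-and-cut work. On Network I, *ER* has the same integer decisions as the flow model and differs only in allocating capacity instead of recording loads. Yet $N$ cuts solve *ER*, while polynomially many cuts and branches leave essentially the whole gap of the flow model open. On Network II, composites of at most three planes give the exact bound, while polynomial-size proofs from *ER* stay about 9% below it.

The proof also shows where the difficulty comes from. Every inequality in a flow model must account for planes whose loads are arbitrary, and this keeps it from responding to a small shortfall on many other planes at once. Extreme routes remove nearly all of that freedom on Network I, but they retain it on Network II. Composites remove it on both.

These are worst-case results, and they make no claim about the UPS instance itself. They need capacities that are superpolynomially larger than the shortfalls. They also do not cover methods that add variables or discard feasible plans by dominance or symmetry. We do not know whether the separations hold for the same class of proofs when capacities are bounded by a polynomial in $N$.
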